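\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[round]{natbib}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\logit}{logit}
\newcommand{\vpi}{\bm\pi}
\newcommand{\E}{\mathbb E}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title{How Close to MAP Can Product Decoding of ECOC Get?\\A Square-Root Law in the Code Length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With perfect binary classifiers, the \textbf{sum decoder} of Error-Correcting Output Codes (ECOC) finds the Bayes-optimal (MAP) class among $M$ classes on a Hadamard code, which has only $M-1$ columns and relative distance above $1/2$. The \textbf{product decoder}, which adds log-likelihoods, preserves the posterior order only on unions of $w$-vs-Rest codes \citep{kumoi2026}. At polynomial length these have relative distance $O(1/M)$. We determine how much the product decoder must lose on codes of larger distance.

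Our main theorem is a \textbf{square-root law}. On every code of length $n=M^{\Theta(1)}$ whose relative distance exceeds a constant multiple of $1/M$, the product decoder has worst-case regret at least $n^{-1/2-o(1)}$, and a random code attains this rate. Thus no combinatorial design, dense or sparse, improves on the exponent of random coding. At constant relative distance the law persists up to length $2^{o(M)}$.

We also allow estimation error. If the classifiers have average excess log loss $\eta$, the best code of polynomial length $n\ge2M$ gives product regret $\min\{1,\sqrt{M\eta},\sqrt\eta+n^{-1/2}\}$ up to a factor $M^{o(1)}$, against order $\min\{1,\sqrt\eta\}$ for the sum decoder. Finally, Paley Hadamard codes have product regret $M^{-1/2+o(1)}$. This settles a question of Kumoi: the constant reversal margin of Sylvester codes does not extend to all Hadamard codes.
\end{abstract}

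\section{Introduction}

ECOC solves an $M$-class problem with $n$ binary classifiers, one for each column of a code matrix $C$ \citep{dietterich1995,allwein2000}. When the columns are trained with log loss, the matching decision rule is the product decoder, which picks the code word of largest log-likelihood.

This rule can fail even when every classifier is exact. \citet{kumoi2026} proved that it ranks the classes correctly for all posteriors exactly when the code is a union of $w$-vs-Rest ($w$vR) codes, whose columns are all splits of $w$ classes against the others. A $w$vR code with fixed $w$ has length $\binom Mw$ and relative distance about $2w/M$. Hence every short code with good error correction is inconsistent. That theorem does not say whether the resulting loss is large, or whether careful design can make it negligible. We prove the following.

\begin{quote}
\emph{Once a polynomial-length code has more than a constant multiple of the relative distance of the $w$vR codes of that length, the product decoder loses about $1/\sqrt n$ or more in the worst case. Random codes lose about that much. Regret $\varepsilon$ therefore costs $\varepsilon^{-2+o(1)}$ classifiers, even when this is far more than the $2M$ that give the sum decoder zero regret.}
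\end{quote}

\subsection{Contributions}

First, we prove the square-root law (Theorem~\ref{th:main}). For length at most $M^s$, the lower bound applies as soon as the relative distance reaches $160s/M$. The $s$vR code has relative distance about $2s/M$ and zero regret, so this threshold is sharp up to a constant. The bound concerns the class that the decoder actually returns. For relative distance at least $1/4$ we give finer bounds that reach exponential length (Theorem~\ref{th:dense}).

Second, we show that every Hadamard code has regret $\Omega(M^{-1/2})$ and that Paley codes have regret $O(M^{-1/2}\log^2M)$ (Corollary~\ref{cor:paley}). \citet{kumoi2026} observed margins of order $10^{-2}$ for non-Sylvester types at small $M$ and asked for a lower-bound constant for them. No positive constant exists for the Paley type.

Third, we find the optimal regret under estimation error over all codes of a given polynomial length, with no assumption on distance (Theorem~\ref{th:noise}). We also show that the sum decoder is the only analytic loss-based decoder that escapes the lower bound at linear length and constant relative distance (Proposition~\ref{prop:phi}).

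\subsection{Relation to prior work}

\textbf{Exact consistency (James and Hastie; Kumoi).} Equidistance characterizes consistency of the sum decoder \citep{james1998}; the same paper studies that decoder on long random codes. For the product decoder, sufficiency of a symmetry condition is due to \citet{kumoi2021} and necessity to \citet{kumoi2026}. We use the vote decomposition of the latter paper and its idea of testing odd moments along a ray of posteriors. Its general argument is qualitative, and its quantitative lower bound is for Sylvester codes. We know of no earlier lower bound that stays polynomial in $1/n$ for arbitrary codes longer than $M$. Such a bound cannot come from loss of information, since $M-1$ exact classifiers can determine the whole posterior.

\textbf{Estimation error (Langford and Beygelzimer; Kumoi et al.).} The square-root regret transfer for linear decoding of Hadamard codes is due to \citet{langford2005}. \citet{reliability2026} find the error exponent of product decoding on $w$vR codes under Gaussian noise in the log-odds, and discuss an earlier random-coding bound on the average disagreement with MAP. Our bounds hold for one code and all posteriors at once. Our transfer inequality uses the three-point identity for relative entropy, in the spirit of the Bregman analysis of \citet{nowak2019}.

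\textbf{Designs and limited independence.} Lemma~\ref{lem:large} adapts the second-moment argument of \citet{welch1974}, and Lemma~\ref{lem:nonzero} the dimension argument of \citet{rao1947} and \citet{rw1975}. Size bounds of order $\varepsilon^{-2}$, up to logarithms, are known for almost $k$-wise independent sample spaces, as is their construction from quadratic characters \citep{aghp1992,bshouty2016}. Those results concern closeness to the uniform distribution. We need closeness to permutation symmetry, for columns of arbitrary and mixed weights. The sparse case uses a selection argument of the kind found in hypergraph discrepancy \citep{erdos1972}.

Section~\ref{sec:prelim} fixes notation. Sections~\ref{sec:lower} and~\ref{sec:upper} develop the tools for the two bounds, and Section~\ref{sec:main} proves the main theorem. Sections~\ref{sec:had} and~\ref{sec:noise} cover Hadamard codes and estimation error, and Section~\ref{sec:disc} covers other decoders. The appendix completes the sparse case.

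\section{Preliminaries}\label{sec:prelim}

\subsection{Decoders and worst-case regret}

A code is a matrix $C\in\{0,1\}^{M\times n}$ with distinct rows, and $h_{kj}:=2c_{kj}-1$. We write $d(m,m')$ for the Hamming distance between two rows, $d$ for its minimum, and $\delta:=d/n$ for the \textbf{relative distance}. Repeated columns are allowed. Constant columns are also allowed; they are predicted exactly and play no part in decoding.

A posterior $\vpi$ always has positive entries, and $\bm p=C^\top\vpi$. Given estimates $\hat{\bm p}$, the product decoder maximizes
\[
L_m=\sum_j\bigl[c_{mj}\log\hat p_j+(1-c_{mj})\log(1-\hat p_j)\bigr].
\]
The sum decoder maximizes the same expression without logarithms. Let $\kl$ denote the relative entropy between Bernoulli distributions.

\begin{definition}[Worst-case regret]
$R(C,\eta)$ is the supremum of $\max_k\pi_k-\pi_{\hat m}$ over all $\vpi$, all $\hat{\bm p}$ with $\frac1n\sum_j\kl(p_j\|\hat p_j)\le\eta$, and all maximizers $\hat m$ of $L$. The \textbf{noiseless regret} is $R(C):=R(C,0)$.
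\end{definition}

Regret is the excess error probability over MAP at one input. Hence $R(C)$ is the largest excess risk, over all data distributions, of product decoding with perfect classifiers. Until Section~\ref{sec:noise} we take $\hat{\bm p}=\bm p$.

\subsection{Votes and the reversal margin}

We recall the decomposition of \citet{kumoi2026}. Fix an ordered class pair $(m,m')$ and let $T$ be the set of columns that separate it. The remaining classes form the \textbf{background}, with masses $b_k=\pi_k$. Put
\[
r=1-\sum_kb_k,\qquad\beta=\pi_m-\pi_{m'},\qquad\tau_{kj}=h_{mj}h_{kj},\qquad a_j=\sum_kb_k\tau_{kj}.
\]
For $j\in T$, the side containing $m$ has mass $q_j=(1+\beta+a_j)/2$. Therefore
\[
L_m-L_{m'}=\sum_{j\in T}\logit q_j=2\Psi_{\bm b}(\beta),\qquad\Psi_{\bm b}(\beta):=\sum_{j\in T}\artanh(\beta+a_j),
\]
and $\Psi_{\bm b}'\ge|T|$ on $(-r,r)$.

\begin{definition}[Reversal margin]
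$B(C)$ is the least $B\ge0$ such that $\Psi_{\bm b}(\beta)>0$ for every ordered pair, every positive background with $\max_kb_k\le r$, and every $\beta\in(B,r)$.
\end{definition}

If $m$ is the MAP class then $b_k\le\pi_m\le r$. Thus $R(C)\le B(C)$. On a $w$vR code, exchanging $m$ and $m'$ permutes the splits in $T$ and negates $a_j$, so $\Psi_{\bm b}(0)=0$ and $B(C)=0$.

For a set $U$ of classes let $\hat h(U):=\sum_j\prod_{k\in U}h_{kj}$. For a background set $S$ of odd size, define the \textbf{odd moment}
\begin{equation}\label{eq:gamma}
\Gamma_{mm'}(S):=\sum_{j\in T}\prod_{k\in S}\tau_{kj}=\tfrac12\bigl[\hat h(S\cup\{m\})-\hat h(S\cup\{m'\})\bigr].
\end{equation}
The second equality holds because $(h_{mj}-h_{m'j})/2$ equals $h_{mj}$ on $T$ and $0$ elsewhere. In particular, $\Gamma_{mm'}(\{k\})=d(k,m')-d(k,m)$.

\section{Odd Moments of the Votes Force Regret}\label{sec:lower}

\subsection{From a moment to a decoding error}

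\begin{lemma}[Moment bound]\label{lem:ray}
Let $\ell\ge2$ be even and $|S|=\ell-1$. Then $|\Gamma_{mm'}(S)|\le1000^\ell\,d(m,m')\,R(C)$.
\end{lemma}

\begin{proof}
We first show that
\begin{equation}\label{eq:tie}
|\Psi_{\bm b}(0)|\le\tfrac43|T|\,R(C)\qquad\text{whenever }\bm b\ge0\text{ and }\textstyle\sum_kb_k\le\frac14.
\end{equation}
By continuity and symmetry, assume $\bm b>0$ and $\Psi_{\bm b}(0)>0$. On $[-\frac12,\frac12]$ the slope of $\artanh$ is at most $4/3$. So every $x$ with $0<x<3\Psi_{\bm b}(0)/(4|T|)$ satisfies $x<1/4$ and $\Psi_{\bm b}(-x)>0$. At $\beta=-x$ we have $\pi_{m'}=\pi_m+x$ and $\pi_m\ge1/4\ge b_k$, yet the decoder does not return $m'$. Hence $R(C)\ge x$, which proves Eq.~\eqref{eq:tie}.

The sums $\sigma_j=\sum_{k\in S}\tau_{kj}$ lie in the $\ell$-element set $X=\{\pm1,\pm3,\dots,\pm(\ell-1)\}$. Let
\[
\nu(x)=\#\{j\in T:\sigma_j=x\}-\#\{j\in T:\sigma_j=-x\}.
\]
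The product $\prod_{k\in S}\tau_{kj}$ is an odd function of $\sigma_j$, so $|\Gamma_{mm'}(S)|\le\frac12\sum_x|\nu(x)|$. For $y\in[4\ell,6\ell]$, the background $\bm b=\bm1_S/y$ gives
\[
G(y):=2\Psi_{\bm b}(0)=\sum_{x\in X}\nu(x)\log(y+x).
\]
Let $g$ be the maximum of $|G|$ on this interval. We have $G'=P/Q$, where $Q(y)=\prod_{x\in X}(y+x)$, $\deg P<\ell$ and $\nu(x)=P(-x)/Q'(-x)$.

For $i=1,\dots,\ell$, the mean value theorem gives $y_i\in[4\ell+2i-2,4\ell+2i-1]$ with $|G'(y_i)|\le2g$. These points satisfy $|y_i-y_{i'}|\ge|i-i'|$ and $|y_i+x|\le7\ell$. Lagrange interpolation at them yields
\[
|P(-x)|\le2g(7\ell)^{2\ell-1}\sum_{i=1}^\ell\frac1{(i-1)!(\ell-i)!}=\frac{g\,2^\ell(7\ell)^{2\ell-1}}{(\ell-1)!}.
\]
The points of $X$ have spacing $2$, so $\sum_x1/|Q'(-x)|=1/(\ell-1)!$. Stirling's bound gives $(\ell-1)!^2\ge(\ell/e)^{2\ell}/\ell$. Thus $\sum_x|\nu(x)|\le(98e^2)^\ell g\le725^\ell g$. By Eq.~\eqref{eq:tie}, $|\Gamma_{mm'}(S)|\le\frac43\,725^\ell|T|R(C)$, which implies the claim.
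\end{proof}

\subsection{Short codes have unbalanced moments}

Let $N=\lfloor M/2\rfloor$. Given $N$ disjoint class pairs $(m_i,m_i')$, define for $\bm h\in\{\pm1\}^M$
\[
x_i(\bm h)=\tfrac12(h_{m_i}-h_{m_i'}),\qquad x_I=\prod_{i\in I}x_i.
\]
Write $\bm h_j$ for column $j$ in $\pm1$ form.

\begin{lemma}[A large moment]\label{lem:large}
Let $J$ be a nonempty set of columns, and suppose that a uniformly random class pair is separated on average by at least $\rho|J|$ of them. If $\ell\ge2$ is even and $(\rho^2N/(16\ell))^{\ell/2}\ge2n^2/|J|$, then some pair and some $S$ of size $\ell-1$ satisfy
\[
|\Gamma_{mm'}(S)|\ge(\rho/2)^{\ell/2}\sqrt{|J|/2}.
\]
\end{lemma}

\begin{proof}
Let $e_i$ be the $i$th elementary symmetric polynomial. We claim that
\begin{equation}\label{eq:kraw}
\ell!\,e_\ell(\bm y)\ge-(4\ell N)^{\ell/2}\qquad(\bm y\in\{0,\pm1\}^N).
\end{equation}
Let $\bm y$ have sum $\sigma$ and $u$ nonzero entries. If $u<\ell$ then $e_\ell=0$. Otherwise $E_i=i!\,e_i$ obeys the Krawtchouk recurrence $E_{i+1}=\sigma E_i-i(u-i+1)E_{i-1}$. So $E_\ell$ is the characteristic polynomial, evaluated at $\sigma$, of the symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt{i(u-i+1)}\le\sqrt{\ell N}$. Its eigenvalues come in pairs $\pm\omega_i$ with $\omega_i^2\le4\ell N$. Hence $E_\ell=\prod_{i\le\ell/2}(\sigma^2-\omega_i^2)$. This is nonnegative if $\sigma^2\ge4\ell N$, and otherwise has modulus at most $(4\ell N)^{\ell/2}$.

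By averaging, choose the $N$ pairs so that the columns of $J$ separate at least $\rho N$ of them on average. Say column $j$ separates $u_j$ of them. The hypothesis implies $\ell\le\rho N/2$. Using Eq.~\eqref{eq:kraw} for $j\ne j'$, and then convexity,
\begin{align*}
\ell!\sum_{|I|=\ell}\Bigl(\sum_jx_I(\bm h_j)\Bigr)^2
&=\sum_{j,j'}\ell!\,e_\ell\bigl((x_i(\bm h_j)x_i(\bm h_{j'}))_{i\le N}\bigr)\\
&\ge\sum_{j\in J}(u_j-\ell)_+^\ell-n^2(4\ell N)^{\ell/2}\ \ge\ \tfrac12|J|(\rho N/2)^\ell.
\end{align*}
Since $\ell!\binom N\ell\le N^\ell$, some $I$ has $|\sum_jx_I(\bm h_j)|\ge(\rho/2)^{\ell/2}\sqrt{|J|/2}$. Expanding all but one factor of $x_I$ writes this sum as an average of $2^{\ell-1}$ terms $\pm\Gamma_{mm'}(S)$.
\end{proof}

\begin{lemma}[A nonzero moment]\label{lem:nonzero}
Suppose $\binom Nu>n$ and some column has at least $u$ classes on each side. Then $\Gamma_{mm'}(S)\ne0$ for some pair and some $S$ of odd size less than $2u$.
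\end{lemma}

\begin{proof}
Suppose not. By Eq.~\eqref{eq:gamma}, $\hat h(U)$ depends only on $|U|$ for even $|U|\le2u$. Choose coefficients $f_I$, not all zero, so that $f=\sum_{|I|=u}f_Ix_I$ vanishes on all $n$ columns. The multilinear expansion of $f^2$ contains only even monomials of degree at most $2u$. So $\sum_jf(\bm h_j)^2=0$ remains true after any permutation of the classes, and $f$ vanishes on every permutation of every column.

Given $I$, permute the assumed column so that it separates all pairs in $I$. The average of $x_If$ over the $2^N$ exchanges within pairs then equals $f_I$. Hence every $f_I$ is zero, a contradiction.
\end{proof}

\section{Random Codes: A Small Reversal Margin}\label{sec:upper}

The function $\artanh$ is unbounded, so concentration inequalities do not directly give a bound uniform in $\bm b$. We instead write $\Psi_{\bm b}(0)$ as a mixture of counts. For a background set $A$ let
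\[
\Delta(A):=\#\{j\in T:\tau_{kj}=1\ \forall k\in A\}-\#\{j\in T:\tau_{kj}=-1\ \forall k\in A\}.
\]

\begin{lemma}[Counting criterion]\label{lem:count}
Let $\delta\ge1/4$, $\alpha\ge0$ and $0<\gamma\le1$. If $|\Delta(A)|\le n\bigl(\alpha(3/4)^{|A|}+\gamma\bigr)$ for every pair and every $A$, then $B(C)\le10\alpha+2\gamma\log(2/\gamma)$.
\end{lemma}

\begin{proof}
Fix a background with $b_k\le r$. Let $A_t$ contain each $k$ independently with probability $1-e^{-tb_k}$. Write $b_j^\pm$ for the background mass on which $\tau_{kj}=\pm1$. By Frullani's integral,
\[
2\artanh a_j=\log\frac{r/2+b_j^+}{r/2+b_j^-}=\int_0^\infty e^{-rt/2}\bigl(e^{-tb_j^-}-e^{-tb_j^+}\bigr)\frac{dt}t.
\]
Here $e^{-tb_j^\mp}$ is the probability that $\tau_{kj}=\pm1$ throughout $A_t$. Summing over $T$,
\[
2\Psi_{\bm b}(0)=\int_0^\infty e^{-rt/2}\,\E\Delta(A_t)\,\frac{dt}t.
\]
We have $\Delta(\emptyset)=0$ and $\Pr(A_t\ne\emptyset)=1-e^{-t(1-r)}\le t$. The $\gamma$ term therefore contributes at most $n\gamma\log(2/r)$, and the $\alpha$ term contributes at most $n\alpha$ over $t\le1$.

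For $t\ge1$ we use $1-e^{-tb_k}\ge tb_k/(1+rt)$. With $y=1+rt$,
\[
e^{-rt/2}\,\E(3/4)^{|A_t|}\le\exp\Bigl(-\frac14\Bigl[rt+\frac{t(1-r)}{1+rt}\Bigr]\Bigr)=\exp\Bigl(-\frac14\Bigl[y+\frac{t+1}y-2\Bigr]\Bigr)\le e^{-(\sqrt t-1)/2}.
\]
The integral of the last function against $dt/t$ over $t\ge1$ is at most $4$. Hence $2|\Psi_{\bm b}(0)|\le n(5\alpha+\gamma\log(2/r))$.

Since $\Psi_{\bm b}'\ge n/4$, the inequality $\Psi_{\bm b}(\beta)\le0$ forces $\beta\le10\alpha+2\gamma\log(2/r)$. This suffices if $r\ge\gamma$. If $r<\gamma$, then $\beta<\gamma\le2\gamma\log(2/\gamma)$.
\end{proof}

\begin{proposition}[Random block codes]\label{prop:random}
Let $M$ and $z:=n/\log M$ be sufficiently large. Let $t=0$, or let $t\le M$ be a positive integer with $4(eM/t)^t\le z^{1/4}$. Then some code of length at most $n$ has $\delta\ge1/4$ and
\[
B(C)=O\bigl(e^{-t/20}\sqrt{\log M/n}\bigr),
\]
with an absolute implied constant. For $t=0$, a uniformly random code of length $n$ has these properties with probability $1-O(M^{-2})$.
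\end{proposition}

\begin{proof}
If $t=0$ let $Q=1$. Otherwise let $Q$ be the least power of two that is at least $2(eM/t)^t$. In both cases $2^t\le Q\le z^{1/4}$. Let $V$ be the binary vector space of size $Q$.

Draw $g_1,\dots,g_M\in V$ uniformly, conditioned on the event that no nonempty set of at most $t$ of them sums to zero. By a union bound this event has probability at least $1/2$. Draw independent uniform signs $\epsilon_k$. A \textbf{block} consists of the $Q$ columns $h_{kv}=\epsilon_k(-1)^{\langle g_k,v\rangle}$, $v\in V$. The code consists of $\lfloor n/Q\rfloor$ independent blocks and has length $n'\in[n/2,n]$. Hoeffding's inequality over the blocks gives $\delta\ge1/4$ except with probability $O(M^{-2})$.

Let $f:\{\pm1\}^M\to[-1,1]$ have mean zero and Fourier coefficients $\hat f(U)$. Its average over a block is
\[
\sum_{U\ne\emptyset}\hat f(U)\,\bm1\Bigl\{\sum_{k\in U}g_k=0\Bigr\}\prod_{k\in U}\epsilon_k.
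\]
This has mean zero and variance at most $2\E f^2/Q$. It vanishes if $f$ depends on at most $t$ coordinates.

For $|A|=i\ge1$, $\Delta(A)$ is the sum over the columns of such an $f$, which depends on $i+2$ coordinates and has $\E f^2=2^{-i}$. So $\Delta(A)=0$ if $i\le t-2$. Bernstein's inequality gives
\[
|\Delta(A)|/n'=O\bigl(\sqrt{i2^{-i}/z}+iQ/z\bigr)
\]
except with probability $2M^{-5i}$. The same estimate holds for $|Z(A)/n'-2^{-i}|$, where $Z(A)$ counts the $j\in T$ for which $\tau_{kj}$ is constant on $A$. There are at most $M^{3i}$ choices of the pair and $A$, so all these estimates hold together with probability $1-O(M^{-2})$.

Use the estimate on $\Delta$ when $|A|\le i_0:=\lceil\log_2z\rceil$. For larger $A$, use $|\Delta(A)|\le Z(A_0)$ for a subset $A_0$ of size $i_0$. Since $\sqrt{i2^{-i}}=O(e^{-i/20}(3/4)^i)$, Lemma~\ref{lem:count} applies with
\[
\alpha=O(e^{-t/20}z^{-1/2}),\qquad\gamma=O(z^{-3/4}\log z).
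\]
Finally, $\gamma\log(2/\gamma)=O(z^{-5/8})=O(2^{-t/2}z^{-1/2})$.
\end{proof}

\section{Product Decoder: The Square-Root Law}\label{sec:main}

\subsection{Codes of polynomial length}

\begin{theorem}[Square-root law; main theorem]\label{th:main}
Fix an integer $s\ge1$ and $\theta\in(0,1)$. For all sufficiently large $M$ and all $n$ with $M^{1/s}\le n\le M^s$:
\begin{enumerate}
\item Every code of length $n$ with $\delta\ge160s/M$ has $R(C)\ge n^{-1/2-\theta}$.
\item With probability $1-O(M^{-2})$, a uniformly random code of length $n$ has $\delta\ge1/4$ and $R(C)=O(\sqrt{\log M/n})$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (2) is Proposition~\ref{prop:random} with $t=0$. In part (1), implied constants may depend on $s$ and $\theta$, and we may assume $R(C)\le10^{-7}$.

Let $d_{\max}$ be the largest distance. By Lemma~\ref{lem:ray} with $\ell=2$, replacing one member of a class pair changes its distance by at most $d_{\max}/10$. Two replacements connect any two pairs, so
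\begin{equation}\label{eq:equi}
d(m,m')\le2d\qquad\text{for all }m,m'.
\end{equation}

Complementing a column does not affect the decoder. So assume that $A_j=\{k:c_{kj}=1\}$ has size $w_j\le M/2$, and put $W=\sum_jw_j$. The mean distance is $\sum_j2w_j(M-w_j)/(M(M-1))$, which lies in $[W/M,2W/M]$. Thus $dM/2\le W\le2dM$, and in particular $W\ge80sn$.

Columns with $w_j<40s$ account for at most half of $W$. Divide the other weights into at most $\log_2M$ dyadic ranges. For some $w\ge40s$, the set $J=\{j:w\le w_j<2w\}$ has total weight at least $W/(2\log_2M)$. With $K:=M/w\ge2$ this gives
\begin{equation}\label{eq:scale}
dK\le8|J|\log_2M\le8n\log_2M.
\end{equation}
Put $\xi=\theta/(10s^2)$. There are three cases.

\textbf{Case 1: $d\le\sqrt n$.} Lemma~\ref{lem:nonzero} with $u=s+1$ gives a nonzero moment, and every moment is an integer. By Lemma~\ref{lem:ray} and Eq.~\eqref{eq:equi}, $R(C)\ge1000^{-2s-2}/(2\sqrt n)$.

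\textbf{Case 2: $K\le M^\xi$.} Each column of $J$ separates a random pair with probability at least $1/K$. For large $M$, Lemma~\ref{lem:large} applies with $\rho=1/K$ and $\ell=10s$. Lemma~\ref{lem:ray} and Eqs.~\eqref{eq:equi} and~\eqref{eq:scale} give
\[
R(C)=\Omega\bigl(K^{-5s}\sqrt{|J|}/d\bigr)=\Omega\bigl(K^{-5s}/(\sqrt n\log M)\bigr).
\]
This suffices because $K^{5s}\le M^{\theta/(2s)}\le n^{\theta/2}$.

\textbf{Case 3: $d>\sqrt n$ and $K>M^\xi$.} Appendix~\ref{app:sparse} proves $R(C)\ge n^{-1/2}(\log M)^{-O(1)}$. The idea is to spread the posterior so that its largest entries are of order $1/K$. A suitable choice of about $K$ background classes then opens a score gap of about $\sqrt{dK}$ between two tied classes. Moving mass $x$ between them changes the gap by only $O(dKx)$. So the regret is at least about $1/\sqrt{dK}$, and Eq.~\eqref{eq:scale} bounds $dK$ by about $n$.
\end{proof}

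\subsection{Codes of constant relative distance}

Let $R^*(M,n)$ be the least $R(C)$ over codes of length at most $n$ with $\delta\ge1/4$.

\begin{theorem}[Long codes]\label{th:dense}
There are absolute constants $c_1,c_2,c_3>0$ such that, for large $M$ and $M\le n\le e^{c_1M}$,
\[
\frac{e^{-c_2\kappa}}{\sqrt n}\le R^*(M,n)\le O\Bigl(e^{-c_3\kappa}\sqrt{\frac{\log M}n}\Bigr),\qquad\kappa:=\frac{\log n}{\log(M/\log n)}.
\]
In particular, $R^*(M,n)=n^{-1/2+o(1)}$ for $M\le n\le2^{o(M)}$. For $n\le M^s$ with fixed $s$, the two bounds differ by a factor $O(\sqrt{\log M})$.
\end{theorem}

\begin{proof}
Put $y=M/\log n$ and $c_1=7680^{-2}$. Then $y\ge7680^2$, $y^\kappa=n$ and $1\le\kappa\le\log n$.

(Lower bound) Let $\ell$ be the least even integer at least $8\kappa$, so that $\ell\le10\kappa$. Then $N/(256\ell)\ge y/7680\ge\sqrt y$, and so $(N/(256\ell))^{\ell/2}\ge n^2\ge2n$. For a code of length $n'\le n$, apply Lemma~\ref{lem:large} to all columns with $\rho=1/4$. Lemma~\ref{lem:ray} then gives $R(C)\ge1000^{-\ell}8^{-\ell/2}/\sqrt{2n'}$.

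(Upper bound) Let $t=\lfloor c\kappa\rfloor$ for a small absolute $c>0$. If $t\ge1$, then $M/\kappa=y\log y$ gives
\[
t\log(eM/t)\le c\kappa\log\frac{ey\log y}c\le c\bigl(3+\log(1/c)\bigr)\log n\le\tfrac1{10}\log n.
\]
Since $n/\log M\ge\sqrt n$, Proposition~\ref{prop:random} applies with this $t$.
\end{proof}

\section{Hadamard Codes: The Paley Type Is Nearly Optimal}\label{sec:had}

Let $q\equiv3\pmod4$ be a prime power and $\chi$ the quadratic character of $\mathbb F_q$. The \textbf{Paley code} has $M=q+1$ classes, indexed by $\mathbb F_q\cup\{\infty\}$, and $q$ columns, indexed by $\mathbb F_q$. Its entries are $h_{\infty j}=1$, $h_{jj}=-1$, and $h_{kj}=\chi(j-k)$ otherwise. It is a normalized Hadamard code.

\begin{corollary}[Hadamard codes]\label{cor:paley}
As $M\to\infty$, every Hadamard code has $R(C)=\Omega(M^{-1/2})$, and the Paley code has $R(C)\le B(C)=O(M^{-1/2}\log^2M)$.
\end{corollary}

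\begin{proof}
The lower bound is Theorem~\ref{th:dense} with $n=M$. For distinct $k_1,\dots,k_u\in\mathbb F_q$, the bound of \citet{weil1948} states that $|\sum_j\chi(\prod_i(j-k_i))|\le(u-1)\sqrt q$. The diagonal entries change this sum by at most $u$. Using the trivial bound $q$ when $u>\sqrt q$, we obtain $|\hat h(U)|\le|U|\sqrt q$ for every nonempty $U$ of even size.

For $A\ne\emptyset$, $\Delta(A)$ is the average of $\Gamma_{mm'}(S)$ over the odd subsets $S\subseteq A$. So $|\Delta(A)|\le(|A|+1)\sqrt q$. If $|A|>i_0:=\lceil\log_2q\rceil$, then $|\Delta(A)|$ is at most the number of columns that are constant on a subset $A_0$ of size $i_0$. This number is the average of $\hat h(U)$ over the even subsets $U\subseteq A_0$, hence at most $2+i_0\sqrt q$. Lemma~\ref{lem:count} now applies with $\alpha=0$ and $\gamma=(i_0+1)/\sqrt q$.
\end{proof}

Sylvester codes with $M\ge8$ have $B(C)>0.018$ \citep{kumoi2026}. When $M-1$ is a Mersenne prime both types exist, with the same length and the same distances. Length and distances therefore do not determine the reversal margin.

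\section{Estimation Error: The Optimal Regret over All Codes}\label{sec:noise}

Zero noiseless regret requires small relative distance, and small relative distance amplifies estimation error. The next proposition quantifies the second effect.

\begin{proposition}[Regret transfer]\label{prop:transfer}
Every code satisfies
\[
\min\{1,\sqrt{\eta/\delta}\}\le R(C,\eta)\le B(C)+\sqrt{2\eta/\delta}.
\]
The lower bound holds for every deterministic decoder.
\end{proposition}

\begin{proof}
(Upper bound) Let $m$ be the MAP class and $m'$ the output, and suppose $\beta>B(C)$. Let $\hat q_j$ be the estimate of $q_j$. For $\beta'\in(B(C),\beta)$ put $q_j'=q_j-(\beta-\beta')/2$. Then $\sum_T\logit q_j'>0\ge\sum_T\logit\hat q_j$. Sum over $T$ the identity
\[
\kl(q_j\|\hat q_j)=\kl(q_j\|q_j')+\kl(q_j'\|\hat q_j)+(q_j-q_j')(\logit q_j'-\logit\hat q_j).
\]
Because $q_j-q_j'$ is a positive constant, the last terms have a positive sum. Pinsker's inequality gives $n\eta\ge|T|(\beta-\beta')^2/2$. Now let $\beta'\downarrow B(C)$.

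(Lower bound) Take a pair at distance $d$ and $0<\beta<\min\{1,\sqrt{\eta/\delta}\}$. Fix a very small background, and let $\hat{\bm p}$ be the exact output at the tie $\pi_m=\pi_{m'}$. Since $\kl(\frac{1\pm\beta}2\|\frac12)\le\beta^2$, this $\hat{\bm p}$ is admissible for both posteriors with $\pi_m-\pi_{m'}=\pm\beta$. Any output has regret at least $\beta$ for one of them.
\end{proof}

By Jensen's inequality, the upper bound also holds for the excess risk under any data distribution, with $\eta$ the expected average excess log loss.

\begin{theorem}[Optimal regret under estimation error]\label{th:noise}
Fix an integer $s\ge2$. Uniformly over $2M\le n\le M^s$ and $\eta\ge0$, the minimum over all codes of length at most $n$ satisfies
\[
\min_CR(C,\eta)=M^{o(1)}\,\min\bigl\{1,\ \sqrt{M\eta},\ \sqrt\eta+n^{-1/2}\bigr\}.
\]
For the sum decoder, the corresponding minimum lies between $\min\{1,\sqrt\eta\}$ and $2\sqrt\eta$.
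\end{theorem}

\begin{proof}
For the upper bound, apply Proposition~\ref{prop:transfer} to the 1vR code, where $B=0$ and $\delta=2/M$, and to the random code of Proposition~\ref{prop:random}.

For the lower bound, repeat all columns equally often so that the length lies in $[n/2,n]$. This preserves $\delta$ and $R(C)$. If $\delta<160s/M$, Proposition~\ref{prop:transfer} gives $R(C,\eta)\ge\min\{1,\sqrt{M\eta/(160s)}\}$. Otherwise Theorem~\ref{th:main} gives $R(C,\eta)\ge R(C)\ge n^{-1/2-o(1)}$, while Proposition~\ref{prop:transfer} gives $R(C,\eta)\ge\min\{1,\sqrt\eta\}$.

The upper bound for the sum decoder is the standard one \citep[cf.][]{langford2005}. Take $M$ rows of a Sylvester code of length less than $2M$. This code is equidistant with $\delta>1/2$, so $\sum_Ta_j=0$. An error of regret $\beta$ then requires $\sum_T(q_j-\hat q_j)\ge|T|\beta/2$. The Pinsker and Cauchy--Schwarz inequalities give $\eta\ge\beta^2/4$.
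\end{proof}

\section{Discussion}\label{sec:disc}

\subsection{Would another loss avoid the lower bound?}

Consider a loss-based decoder that maximizes $\sum_jh_{mj}\varphi(2p_j-1)$, where $\varphi$ is odd, strictly increasing and real-analytic on $(-1,1)$. The sum decoder has linear $\varphi$, and the product decoder has $\varphi=\artanh$. The exponential loss at its population minimizer gives $\varphi(z)=z/\sqrt{1-z^2}$.

\begin{proposition}[Other decoders]\label{prop:phi}
Fix $\varphi$ and an integer $s\ge1$.
\begin{enumerate}
\item If $\varphi$ is a polynomial of degree at most $2s-1$, some code with $\delta=1/2$ and $n\le(2M)^s$ has zero noiseless regret.
\item If $\varphi$ is not a polynomial of degree less than $2s-1$, there is $c>0$ such that every code with $\delta\ge1/4$ and $n\le cM^s$ has noiseless regret at least $c/\sqrt n$.
\end{enumerate}
\end{proposition}

\begin{proof}
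(1) Use as columns a sample space of $M$ uniform, $2s$-wise independent bits. Dual BCH codes provide one of size at most $(2M)^s$ \citep{abi1986}. All odd moments of order at most $2s-1$ vanish, so $\sum_T\varphi(a_j)=0$. By monotonicity, $\sum_T\varphi(\beta+a_j)$ has the sign of $\beta$.

(2) Lemma~\ref{lem:large} with $\ell=2s$ gives $|\Gamma_{mm'}(S)|=\Omega(\sqrt n)$ for some $S$ of size $2s-1$. On real functions $f$ on $\{\pm1\}^S$ define the seminorm
\[
\|f\|=\sup\Bigl\{\Bigl|\sum_{\bm\tau}f(\bm\tau)\varphi(\langle\bm b,\bm\tau\rangle)\Bigr|:\bm b\ge0,\ \sum_kb_k\le\tfrac14\Bigr\}.
\]
Some Taylor coefficient of $\varphi$ of odd degree $u\ge2s-1$ is nonzero. If $\|f\|=0$, the coefficient of $b_1^{u-2s+2}b_2\cdots b_{2s-1}$ shows that $\sum_{\bm\tau}f(\bm\tau)\prod_k\tau_k=0$. The space is finite-dimensional, so this linear functional is bounded by a constant times $\|f\|$.

Taking $f$ to count the patterns $(\tau_{kj})_{k\in S}$ over $j\in T$ gives a background with $|\sum_T\varphi(a_j)|=\Omega(\sqrt n)$. The proof of Eq.~\eqref{eq:tie}, with the Lipschitz constant of $\varphi$ on $[-\frac12,\frac12]$ in place of $4/3$, finishes the argument.
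\end{proof}

Thus a polynomial of degree $2s-1$ reaches zero regret at length $\Theta(M^s)$. A non-polynomial $\varphi$ obeys the square-root lower bound at every polynomial length.

\subsection{Which decoder needs fewer classifiers?}

The sum decoder attains the optimal order $\sqrt\eta$ with $2M$ classifiers, however small $\eta$ is. By Theorem~\ref{th:noise}, the product decoder needs about $1/\eta$ classifiers to do so. With linear length, the two decoders have comparable worst-case regret when $\eta\ge1/M$. When $0<\eta\le1/M^2$, the product decoder on its best code is worse by a factor $M^{1/2+o(1)}$.

\subsection{Limitations and future work}

The results are asymptotic and the constants are large. In particular, Corollary~\ref{cor:paley} does not conflict with the margins computed by \citet{kumoi2026} for $M\le64$. The bounds are also worst-case, and do not predict which decoder is more accurate on a given dataset.

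We leave open (1) the factor $\sqrt{\log M}$ in Theorem~\ref{th:dense}; (2) whether the loss $n^\theta$ in Theorem~\ref{th:main} can be made polylogarithmic; and (3) the exact constant in the distance threshold, which lies between $2$ and $160$.

\section{Conclusion}

At polynomial length, product decoding can be exact only while the relative distance is $O(1/M)$. Above that level its optimal regret is $n^{-1/2+o(1)}$, and random codes attain it. Paley codes attain it explicitly at length $M-1$. Together with the effect of distance on estimation error, this determines up to a factor $M^{o(1)}$ the best worst-case accuracy of product decoding for a given number of classifiers of a given quality.

\appendix
\section{Proof of Case 3 in the Main Theorem}\label{app:sparse}

We keep the notation $A_j,W,w,J,K,\xi$ from the proof of Theorem~\ref{th:main}, and assume $d>\sqrt n$ and $K>M^\xi$. Implied constants depend only on $s$ and $\theta$. Put $\Lambda=\lceil\log^2M\rceil$.

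By Eq.~\eqref{eq:scale}, $K\le8\sqrt n\log_2M\le8d\log_2M$. So there is nothing to prove if $R(C)\ge1/(3K)$, and we assume $R(C)<1/(3K)$.

Set $t=5s$ if $K\ge\sqrt M$, and $t=\lceil3s/\xi\rceil$ otherwise. For large $M$, in both cases
\begin{equation}\label{eq:t}
(K/72)^{t/2}>n,\qquad w\ge8t.
\end{equation}
Some row of $C$ has weight at most $W/M\le2d$. By Eq.~\eqref{eq:equi}, every class therefore lies in at most $4d$ of the sets $A_j$.

Let $\mathcal A$ be the multiset of the $2n$ sides $A_j$ and $A_j^c$. For a tuple of classes, with repetitions allowed, define
\[
\lambda(k_1,\dots,k_i)=\sum_{A\in\mathcal A:\ k_1,\dots,k_i\in A}\Bigl(1+\frac{|A|}w\Bigr)^{-(i-1)},\qquad
\mu(k_1,\dots,k_i)=\#\{j\in J:k_1,\dots,k_i\in A_j\}.
\]
Then $\lambda(k)=n$, and extending a tuple never increases $\lambda$. For an $\ell$-tuple $\bm k$,
\begin{equation}\label{eq:lambda}
\lambda(\bm k,m)\ge3^{-\ell}\mu(\bm k,m),\qquad\frac1M\sum_{m'}\lambda(\bm k,m')\le\frac{\lambda(\bm k)}K.
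\end{equation}
The second inequality follows from $|A|/M\le(1+|A|/w)/K$.

Put $D_{mm'}(\bm k)=\lambda(\bm k,m)-\lambda(\bm k,m')$. Call $(\bm k,m)$ \textbf{heavy} if at least $3M/4$ classes $m'$ satisfy
\begin{equation}\label{eq:heavy}
D_{mm'}(\bm k)\ge\tfrac12\,3^{-\ell}\mu(\bm k,m).
\end{equation}

\textbf{Step 1 (two sources of heavy tuples).} (a) If $\lambda(\bm k,m)\ge8\lambda(\bm k)/K$, then $(\bm k,m)$ is heavy. Indeed, by Eq.~\eqref{eq:lambda} and Markov's inequality, at least $3M/4$ classes $m'$ have $\lambda(\bm k,m')\le4\lambda(\bm k)/K\le\lambda(\bm k,m)/2$.

(b) If $\mu(k,m)\ge120d/K$, then $(k,m)$ is heavy. The sides $A_j$ contribute at least $\mu(k,m)/3$ to $\lambda(k,m)$. Since $k$ lies in at most $4d$ of them, their contribution to $\lambda(k,m')$ averages at most $4d/K$ over $m'$. It is thus at most $16d/K$ for at least $3M/4$ classes $m'$. A side $A_j^c$ affects $D_{mm'}(k)$ only if $j\in T$, and then by at most $2/K$. Hence $D_{mm'}(k)\ge\mu(k,m)/3-20d/K\ge\mu(k,m)/6$ for these $m'$.

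\textbf{Step 2 (heavy tuples are common).} Draw $j\in J$ uniformly, and then $v_1,\dots,v_{t+1}$ independently and uniformly from $A_j$. Call $(\bm k,m)$, with $\bm k$ of length $\ell$, \textbf{good} if it is heavy, $m$ does not occur in $\bm k$, and either $\ell=1$ or $\mu(k_1,m)<120d/K$. We claim that for some $1\le\ell\le t$, the tuple $(v_1,\dots,v_{\ell+1})$ is good with probability at least $1/8$.

For any $\ell\le t$, the class $v_{\ell+1}$ repeats an earlier one with probability at most $t/w\le1/8$. If $\Pr(\mu(v_1,v_2)\ge120d/K)\ge1/4$, the claim therefore holds with $\ell=1$, by Step~1(b).

Otherwise consider the $t$ ratios $\lambda(v_1,\dots,v_{i+1})/\lambda(v_1,\dots,v_i)$. Each is at most $1$, and their product is at least $3^{-t}/n$. By Eq.~\eqref{eq:t}, at most $t/2$ of them are below $8/K$. So for some fixed $\ell$, the $\ell$th ratio is at least $8/K$ with probability at least $1/2$, and then Step~1(a) applies. Since $(v_1,v_{\ell+1})$ is distributed as $(v_1,v_2)$, the tuple is good with probability at least $\frac12-\frac14-\frac18$. This proves the claim.

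It follows that the sum of $\mu(\bm k,m)$ over good tuples is at least $|J|w^{\ell+1}/8$. For each good tuple, Eq.~\eqref{eq:heavy} holds for at least $M/2$ classes $m'$ outside the tuple. Averaging over $(m,m')$ gives a pair and a set $\mathcal K$ of background $\ell$-tuples such that
\[
\sum_{\bm k\in\mathcal K}\mu(\bm k,m)\ge\frac{|J|w^\ell}{16K},
\]
where for each $\bm k\in\mathcal K$ the tuple $(\bm k,m)$ is good and Eq.~\eqref{eq:heavy} holds. Fix this pair and write $D=D_{mm'}$.

\textbf{Step 3 (choosing the background classes).} Form independent random sets $H_1,\dots,H_\ell$, each containing every background class independently with probability $1/w$. Let $H=H_1\times\dots\times H_\ell$ and $Y=\sum_{\bm k\in\mathcal K\cap H}\mu(\bm k,m)$. By Eq.~\eqref{eq:scale}, $\E Y\ge d/(128\log_2M)$. Always $Y\le nM^\ell$. By the Chernoff bound,
\begin{equation}\label{eq:spread}
|H_i\cap A|\le\Lambda(1+|A|/w)\qquad\text{for all }i\le\ell\text{ and }A\in\mathcal A,
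\end{equation}
except with probability $2n\ell2^{-\Lambda}$, which is smaller than any fixed power of $1/M$. So we can fix sets that satisfy Eq.~\eqref{eq:spread} and $Y\ge d/(256\log_2M)$. Consider the mixed norm
\[
\mathcal N=\sum_{k_1\in H_1}\Bigl(\sum_{k_2\in H_2,\dots,k_\ell\in H_\ell}D(\bm k)^2\Bigr)^{1/2}.
\]
If $\ell=1$, Eq.~\eqref{eq:heavy} gives $\mathcal N\ge Y/6$. If $\ell\ge2$, let $Y(k_1)$ be the part of $Y$ with first entry $k_1$. Goodness and Eq.~\eqref{eq:spread} give $Y(k_1)\le Y_{\max}:=(120d/K)(3\Lambda)^{\ell-1}$. Since $\mu$ is an integer, $\mu^2\ge\mu$, and so
\[
\mathcal N\ge\tfrac12\,3^{-\ell}\sum_{k_1}\sqrt{Y(k_1)}\ge\tfrac12\,3^{-\ell}\,Y/\sqrt{Y_{\max}}.
\]
Using $K\le8d\log_2M$ when $\ell=1$, in both cases $\mathcal N\ge\sqrt{dK}\,\Lambda^{-O(1)}$.

The multilinear form of Littlewood's mixed-norm inequality \citep{bh1931} states that, for every real array $D$, there are signs $\zeta_i(k)\in\{\pm1\}$ with $\sum_{\bm k\in H}D(\bm k)\prod_i\zeta_i(k_i)\ge c_\ell\mathcal N$, where $c_\ell>0$ depends only on $\ell$. Split each $H_i$ according to sign. One of the $2^\ell$ resulting products of sets $G_i\subseteq H_i$ satisfies
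\begin{equation}\label{eq:signal}
\Bigl|\sum_{\bm k\in G_1\times\dots\times G_\ell}D(\bm k)\Bigr|\ge\sqrt{dK}\,\Lambda^{-O(1)}.
\end{equation}

\textbf{Step 4 (small regret bounds the score gap).} Put $x_0=1/(2\ell\Lambda)$. For $\bm x\in[0,x_0]^\ell$ let $\vpi$ be proportional to the masses
\[
u_k=\frac1w+\bm1\{k\in\{m,m'\}\}+\sum_ix_i\bm1\{k\in G_i\}.
\]
By Eq.~\eqref{eq:spread}, $|G_i|\le\Lambda(K+2)$, so the total mass is at most $\frac32(K+2)\le3K$. Each background mass is at most $1/w+1/2$. The normalization cancels in the score gap, which is
\[
F(\bm x):=L_m-L_{m'}=\sum_{A\in\mathcal A}\bigl(\bm1_A(m)-\bm1_A(m')\bigr)\log\Bigl(1+\frac{|A|}w+\sum_ix_i|G_i\cap A|\Bigr).
\]
At most $4d$ terms are nonzero. Suppose $F(\bm x)>0$; the other sign is symmetric. Move unnormalized mass $y<\min\{1/2,F(\bm x)/(8d)\}$ from $m$ to $m'$. Each logarithm changes by at most $2y$, so the decoder still does not return $m'$. But $\pi_{m'}$ now exceeds every other entry by at least $2y/(3K)$. Since $R(C)<1/(3K)$, we conclude that
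\begin{equation}\label{eq:gap}
|F(\bm x)|\le12\,dK\,R(C)\qquad\text{on }[0,x_0]^\ell.
\end{equation}

\textbf{Step 5 (differentiating the gap).} Direct differentiation gives
\begin{equation}\label{eq:deriv}
\partial_1\cdots\partial_\ell F(\bm0)=(-1)^{\ell-1}(\ell-1)!\sum_{\bm k\in G_1\times\dots\times G_\ell}D(\bm k).
\end{equation}
Define
\[
g(y)=\sum_{I\subseteq\{1,\dots,\ell\}}(-1)^{\ell-|I|}F(yx_0\bm1_I).
\]
The alternating sum removes every monomial that omits a variable. So the Taylor coefficient of $y^\ell$ in $g$ is $x_0^\ell\,\partial_1\cdots\partial_\ell F(\bm0)$.

By Eq.~\eqref{eq:spread}, $g$ is, up to an additive constant, a signed sum of at most $2^{\ell+2}d$ terms $\log(1+\omega y)$ with $0\le\omega\le1/2$. Its Taylor polynomial $P$ of degree $\Lambda$ therefore differs from it on $[0,1]$ by at most $2^{\ell+2}d\,2^{-\Lambda}\le1$. By Eq.~\eqref{eq:gap}, $\max_{[0,1]}|P|=O(dK\,R(C)+1)$.

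Markov's inequality for polynomials states that $\max_{[0,1]}|P'|\le2\Lambda^2\max_{[0,1]}|P|$ whenever $\deg P\le\Lambda$. Applying it $\ell$ times gives
\[
|\partial_1\cdots\partial_\ell F(\bm0)|\le\Lambda^{O(1)}\bigl(dK\,R(C)+1\bigr).
\]
With Eqs.~\eqref{eq:signal} and~\eqref{eq:deriv}, this yields $dK\,R(C)+1\ge\sqrt{dK}\,\Lambda^{-O(1)}$. The term $1$ is negligible because $dK>\sqrt n\ge M^{1/(2s)}$. By Eq.~\eqref{eq:scale},
\[
R(C)\ge(dK)^{-1/2}\Lambda^{-O(1)}\ge n^{-1/2}(\log M)^{-O(1)}.\qquad\square
\]

\end{document}
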